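# Exact Compression of Sparse Random Graphs Collapses at Depth log\* n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact compression shrinks the graph on which a $d$-layer Graph Neural Network (GNN) is trained by keeping one node per class of $d$-step color refinement. In experiments, its benefit often disappears after a few layers. We determine where and how this happens on random graphs with $n$ nodes and constant mean degree $\lambda$. For $\lambda>1$ we give a formula for the compressed size that is correct up to polylogarithmic factors at every depth. For every $\lambda\ge1$ the size passes from $n^{o(1)}$ to $n^{1-o(1)}$ around depth $\log^* n$, following a continuous limit profile. At fixed depth $d\geq3$ and without node features, it is $n^{(\pi^2/6+o(1))/(\log^{(d-1)}n\,\log^{(d)}n)}$, whatever the value of $\lambda$. On directed graphs, graded refinement, and even bisimulation, delays the collapse by only a bounded number of layers.

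## 1 Introduction

A GNN with $d$ layers computes the same vector at any two nodes that $d$ steps of color refinement fail to separate. Bollen, Steegmans, Van den Bussche and Vansummeren [4] turned this limitation into a compression method. They replace the input graph by a *$d$-reduct*, which has one node per color class, and show that the resulting learning problem is equivalent to the original one. Their measurements depend sharply on depth: road networks shrink to 4–6% of their nodes at $d=3$, while seven of their eight graphs keep at least 86% at $d=5$. Luo et al. [15] carried out a related empirical study of bisimulation. We ask at which depth compression fails on the basic model of a sparse network, the random graph of constant mean degree.

Existing theory covers three other situations. (1) In random graphs above the connectivity threshold, boundedly many refinement steps separate all nodes [3, 8]. (2) In sparse random graphs at *fixed* depth, the distribution of colors converges, so there are $o(n)$ classes; see Pluska and Malhotra [17], and Hay et al. [11] in the context of anonymization. (3) In supercritical undirected random graphs, the *stable* coloring separates nearly all nodes of the 2-core, so there are $\Theta(n)$ classes; see Verbitsky and Zhukovskii [19] and also Anastos, Kwan and Moore [1]. We know of no result on the number of classes between (2) and (3), or on its order of growth in (2).

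For mean degree $\lambda>1$, a typical depth-$d$ neighborhood has $O(\lambda^d)$ nodes. One might therefore expect strong compression until $\lambda^d$ is about $\log n$. In fact it is lost much earlier, because exact compression must also keep the untypical nodes. Our results are these.

(1.) We express the size of the reduct, up to polylogarithmic factors, through the power sums of one explicit distribution. For $\lambda>1$ the expression is valid at all depths simultaneously. (Section 3 and Theorem 4.2.)

(2.) We prove that the transition occurs at depth $\log^* n$ and has a limit profile. Beyond it, for $\lambda>1$, the compression factor is $n^{\Theta(\lambda^{\log^* n-d})}$ up to polylogarithmic factors. On directed graphs the same holds for every graded variant of [4]. (Section 4.1.)

(3.) We find the logarithm of the size, with its leading constant, at every fixed depth $d\ge2$. (Section 4.2.)

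The closest counting results concern trees. Pach, Pluhár, Pongrácz and Szabó [16] show that there are $\exp((\pi^2/6+o(1))k/\log^{(d-2)}k)$ rooted trees with $k$ nodes and fixed depth $d\ge3$. Section 4.2 is a probability-weighted counterpart of their result. Distinct subtrees of a random tree are counted in [6, 18], and $\log^* n$ has appeared in the first-order definability of random graphs [13].

Section 2 fixes the setting and Section 5 lists open questions. All proofs are collected in the Appendix.

## 2 Preliminaries

**Background.** Logarithms are natural, $\log^{(k)}$ is the $k$-fold logarithm, and $\log^* n$ is the least $k$ with $\log^{(k)}n\le1$. We use a continuous version of $\log^*$:
$$\operatorname{slog}x=x\quad(0\le x\le1),\qquad \operatorname{slog}x=1+\operatorname{slog}(\log x)\quad(x>1).$$
It is strictly increasing, and $\log^* n<\operatorname{slog}n\le\log^* n+1$. For fixed $b>0$, both $\operatorname{slog}(bx)$ and $\operatorname{slog}(x^b)$ equal $\operatorname{slog}x+o(1)$ as $x\to\infty$. For a multiset $M$, we write $M|_{\le c}$ for the result of capping all multiplicities at $c$. "Whp" means with probability tending to $1$ as $n\to\infty$.

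**Color refinement.** Graphs are directed and node-colored. The color of $v$ is $G(v)$, and $\mathsf{in}(v)$ is the multiset of its in-neighbors. Fix a *grade* $c\in\{1,2,\dots,\infty\}$. Put $\mathsf{cr}^0(v)=G(v)$ and
$$\mathsf{cr}^{d+1}(v)=\big(\mathsf{cr}^d(v),\ \{\!\{\mathsf{cr}^d(w)\mid w\in\mathsf{in}(v)\}\!\}|_{\le c}\big).$$
Grade $\infty$ gives ordinary color refinement and grade $1$ gives bisimulation. Let $N_d(G)$ be the number of distinct values of $\mathsf{cr}^d$ on $G$. It is nondecreasing in $d$ and constant once $d$ reaches the number of nodes.

**Exact compression.** We follow [4]. A GNN layer applies an arbitrary function to a node's vector and an arbitrary aggregate of its in-neighbors' vectors. It has *width $c$* if the aggregate of $M$ depends only on $M|_{\le c}$. A learning problem consists of a graph, training nodes, a loss function and a hypothesis space of GNNs. Two problems with the same hypothesis space are *equivalent* if each GNN in it has the same total loss on both.

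The reduct of [4] for depth $d$ and width $c$ keeps one node from each class, and replaces each in-neighbor of that node by the representative of its class. It has $N_d(G)$ nodes. In general no other method does better.

**Proposition 2.1.** *Consider the problem on $G$ in which all nodes are training nodes, the loss is squared error, and the hypothesis space consists of all real-valued GNNs of depth $d\ge1$ and width $c$. Every equivalent problem has at least $N_d(G)$ nodes.*

**Random graphs.** Fix $\lambda>0$ and a positive probability vector $\nu=(\nu_1,\dots,\nu_q)$. Color $n$ nodes independently according to $\nu$. In the *directed model*, each ordered pair of distinct nodes is an edge independently with probability $\lambda/n$. In the *undirected model*, each unordered pair is joined in both directions with that probability.

All statements apply to the directed model with any grade, and to the undirected model with $c=\infty$. We write $N_d$ for the number of classes. The letter $C$ denotes positive constants that may change from line to line. They may depend on $\lambda,\nu,c$ and on parameters declared fixed.

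**Discussion.** Whp all in-degrees are at most $\log n$, so every reduct has at most $N_d\log n$ edges. Our estimates for $N_d$ thus also hold for the number of nodes plus edges. Some restriction on the grade is needed in the undirected model, since a one-colored undirected graph has at most two bisimulation classes.

**The question.**

> *How large is $N_d$, as a function of both $n$ and $d$? In particular, how many layers can a GNN have before exact compression no longer saves a polynomial factor?*

## 3 Methodology

The neighborhoods of the $n$ nodes resemble $n$ samples of a branching process. As in classical occupancy problems [9, 12], an outcome of probability $p$ should contribute about $\min(1,np)$ classes. Section 3.1 describes the outcomes and bounds this sum from above. Section 3.2 shows that the bound is nearly attained. Section 3.3 returns to the graph.

### 3.1 Types

**Definition 3.1.** Let $X_0=\{1,\dots,q\}$. Let $X_{j+1}$ consist of the pairs $(a,M)$ with $a\in X_0$ and $M$ a finite multiset over $X_j$ with multiplicities at most $c$. The *depth-$0$ type* of a node is its color. Its *depth-$(j+1)$ type* is its color together with the capped multiset of the depth-$j$ types of its in-neighbors. The *size* of a type is given by $|a|=1$ and $|(a,M)|=1+\sum_sM(s)|s|$.

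By induction, the depth-$(j+1)$ type determines the depth-$j$ type, and depth-$d$ types induce the same partition as $\mathsf{cr}^d$.

Let $\mathcal T$ be the Galton–Watson tree with Poisson($\lambda$) offspring, independent $\nu$-distributed colors, and edges directed towards the root. Let $p_j(t)$ be the probability that the root has depth-$j$ type $t$. Put
$$g_k(\mu)=\frac{\mu^k}{k!}\quad(k<c),\qquad g_c(\mu)=\sum_{i\ge c}\frac{\mu^i}{i!}\quad(\text{if }c<\infty).$$
The numbers of children of the various types $s\in X_j$ are independent Poisson variables with means $\mu_s=\lambda p_j(s)$. This gives a product formula, which is standard for $c=\infty$ (see [7]):
$$p_{j+1}(a,M)=\nu_a\,e^{-\lambda}\prod_{s\in X_j}g_{M(s)}(\mu_s).\tag{1}$$

Our central quantities are
$$Z_j(\alpha)=\sum_{t\in X_j}p_j(t)^\alpha,\qquad \Lambda_j(\alpha)=\log Z_j(\alpha),\qquad \Phi_d(n)=\inf_{0<\alpha\le1}n^\alpha Z_d(\alpha).$$
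Since $\min(1,x)\le x^\alpha$ (Rankin's trick), we have
$$\sum_{t\in X_d}\min(1,np_d(t))\le\Phi_d(n).\tag{2}$$

**Example 3.2.** Let $q=1$. For $c=\infty$, a depth-$1$ type is an in-degree, so $Z_1(\alpha)=\sum_k(e^{-\lambda}\lambda^k/k!)^\alpha$. For $c=1$, the sets $X_0,\dots,X_4$ have $1,2,4,16$ and $65536$ elements.

Each layer essentially exponentiates $Z_j$.

**Proposition 3.3.** *For all $j\ge0$ and $\alpha\in(0,1]$,*
$$Z_j(\alpha)/C-\lambda\ \le\ \Lambda_{j+1}(\alpha)\ \le\ C\,Z_j(\alpha)/\alpha .$$

In particular, $Z_j$ is finite and continuous on $(0,1]$. It is nonincreasing and log-convex in $\alpha$, with $Z_j(1)=1$. It is nondecreasing in $j$, because $x^\alpha$ is subadditive.

### 3.2 Counting frequent types

For real $m>0$, call $t\in X_j$ *$m$-frequent* if $mp_j(t)\ge1$, and *$m$-rare* otherwise. Let $F_j(m)$ be the number of $m$-frequent types, and let
$$W_j(m)=1+\sum_{t\ m\text{-frequent}}|t|.$$

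Bounds such as (2) can be very loose for a general distribution. The main technical step is a converse for the distributions $p_d$.

**Proposition 3.4.** *For all $d\ge1$ and $m\ge3$,*
$$\Phi_d(m)\le C^d(\log m)^5\,W_d(m).$$

The proof weights each type by $p_d(t)^\alpha$, with $\alpha$ chosen so that frequent and rare types have equal total weight. By (1), the resulting law is a product measure. Resampling one coordinate at a time, as in the Efron–Stein inequality [5], shows that many types cross from frequent to rare when one child is added. We then apply the same argument inside that child.

**Discussion.** Weighting types by their size in $W_j$ is what makes the loss small. It lets us pay once for the location of the change in the whole tree. With $F_j$ in its place, the induction would pay for the choice of a child at every level.

### 3.3 From types to reducts

**Proposition 3.5.** *Let $K\ge1$ be bounded by a fixed power of $\log n$. Suppose that, with probability at least $1-n^{-2}$, the tree $\mathcal T$ has at most $K$ nodes within depth $d$. Then there is an $m$ with $n/(CK^2\log n)\le m\le n$ such that, with probability $1-O(1/\log n)$,*
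$$F_d(m)\le N_d\le(\Phi_d(n)+CK^2)\log n .$$

Combining the last two propositions gives the size of the reduct.

**Theorem 3.6.** *Fix $A>0$. Whp, simultaneously for all $1\le d\le A\log\log n$,*
$$(\log n)^{-C}\,\Phi_d(n)\le N_d\le(\log n)^{C}\,\Phi_d(n).$$

## 4 Evaluation

We now evaluate $\Phi_d(n)$ asymptotically, first for growing depth and then for fixed depth.

### 4.1 The threshold

For small enough $\alpha$, the sequence $Z_j(\alpha)$ grows like a tower of exponentials. The height of the tower lags behind $j$ by
$$\psi(\alpha)=\lim_{j\to\infty}\big(j-\operatorname{slog}Z_j(\alpha)\big).$$
The inverse of this lag is the compression exponent.

**Theorem 4.1.** *The set of $\alpha\in(0,1]$ for which $Z_j(\alpha)$ is unbounded in $j$ is a nonempty interval $(0,\alpha_*)$. Moreover:*

1. *$\alpha_*=1$ if and only if $\lambda\ge1$.*
2. *On $(0,\alpha_*)$ the function $\psi$ is finite, continuous and strictly increasing, and it tends to $+\infty$ at $\alpha_*$. If $c=\infty$, it tends to $-\infty$ at $0$.*
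3. *Let $\theta(x)=\psi^{-1}(x)$ for $x>\psi(0^+)$, and $\theta(x)=0$ otherwise. Then whp, uniformly over all $d\ge1$,*
$$N_d=n^{\theta(d-\operatorname{slog}n)+o(1)}.$$

For $\lambda\ge1$ this answers our question. We have $N_d=n^{o(1)}$ if $d-\log^* n\to-\infty$, and $N_d=n^{1-o(1)}$ if and only if $d-\log^* n\to+\infty$. For $\lambda<1$ the transition occurs at the same place, but even the stable reduct has only $n^{\alpha_*+o(1)}$ nodes.

In the supercritical case we can follow the decay through the remaining depths.

**Theorem 4.2.** *Let $\lambda>1$. Whp the bounds of Theorem 3.6 hold for all $d\ge1$, and for all $d\ge\log^* n$,*
$$\frac1C\cdot\frac{\log n}{\lambda^{\,d-\log^* n}}-C\log\log n\ \le\ \log\frac n{N_d}\ \le\ C\,\frac{\log n}{\lambda^{\,d-\log^* n}}+C\log\log n .$$

**Graded compression.** Grading was proposed in [4] as a way to obtain smaller reducts. The next corollary compares the two extremes: ordinary refinement with features, and bisimulation without them.

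**Corollary 4.3.** *In the directed model with $\lambda>1$, let $N_d$ count the classes for $c=\infty$. Let $N'_d$ count the classes for $c=1$ after all colors are erased. There is a constant $k$ such that whp $N'_{d+k}\ge N_d/(\log n)^C$ for all $d\ge\log^* n$.*

**Discussion.** The collapse is caused by a vanishing fraction of the nodes. Typical nodes behave as the heuristic in the introduction suggests.

**Proposition 4.4.** *If $\lambda>1$ and $\lambda^d=o(\log n)$, then whp $n^{o(1)}$ classes contain all but $o(n)$ nodes.*

At depth $2\log^* n$, for instance, $n^{o(1)}$ classes cover almost the whole graph. Yet the learning problem of Proposition 2.1 has no equivalent problem with fewer than $n^{1-o(1)}$ nodes.

### 4.2 Fixed depth

**Theorem 4.5.** *Let $c=\infty$ and $\kappa=q\,\zeta(q+1)$, where $\zeta$ is the Riemann zeta function. Whp,*
$$\log N_2\sim\Big(1+\frac1q\Big)\big(q\kappa(q+1)^q\big)^{1/(q+1)}\Big(\frac{\log n}{\log\log n}\Big)^{q/(q+1)},$$
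*and for every fixed $d\ge3$,*
$$\log N_d\sim\frac{q\,\kappa^{1/q}\,\log n}{(\log^{(d-1)}n)^{1/q}\,\log^{(d)}n}.$$

Only the number of colors enters these formulas. Their frequencies and the mean degree do not. For one color, the setting of the compression experiments in [4], they read
$$\log N_2\sim\frac{2\pi}{\sqrt3}\sqrt{\frac{\log n}{\log\log n}},\qquad \log N_d\sim\frac{\pi^2}{6}\cdot\frac{\log n}{\log^{(d-1)}n\,\log^{(d)}n}\quad(d\ge3).$$
The first expression also occurs in Hardy and Ramanujan's count of products of primorials [10]. Our estimate of $\Lambda_2$ is a calculation of the same kind.

## 5 Conclusion and Future Work

On random graphs of constant mean degree at least one, exact compression saves a polynomial factor for $\log^* n+O(1)$ layers and no longer. All graphs measured in [4] have $\log^* n=3$, which is close to where most of them stop compressing. This agreement is only suggestive, since our theorems are asymptotic and those graphs are not Erdős–Rényi graphs.

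One open direction is to find the threshold for other degree distributions, such as bounded or heavy-tailed ones, where the product formula (1) is unavailable. Another is graded refinement with $2\le c<\infty$ on undirected graphs, where a node's parent interferes with the capping of its children.

## A Proofs for Section 2 (Preliminaries)

**Proof of Proposition 2.1.** Fix a value $t$ that $\mathsf{cr}^d$ takes on $G$. For each real $z$ there is a GNN of width $c$ that acts as follows on every graph. Layer $j<d$ outputs a distinct positive code for each value that $\mathsf{cr}^j$ takes on $G$, and $0$ for all other values. Layer $d$ outputs $z$ at nodes with value $t$, and $0$ elsewhere.

On $G$, the loss of this GNN is a nonconstant function of $z$. On a graph in which $t$ does not occur, its outputs do not depend on $z$, so neither does any loss. Hence each of the $N_d(G)$ values occurs in the graph of an equivalent problem. ∎

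## B Proofs for Section 3 (Methodology)

Let $E_\alpha(\mu)=\sum_kg_k(\mu)^\alpha$. Summing (1) gives
$$Z_{j+1}(\alpha)=Z_0(\alpha)\,e^{-\lambda\alpha}\prod_{s\in X_j}E_\alpha(\mu_s).\tag{3}$$

For $0<\mu\le\lambda$ we have $\mu^k/k!\le g_k(\mu)\le e^{\mu}\mu^k/k!$. Hence $g_k\le C2^{-k}$ and $g_{k+i}\le e^\lambda g_kg_i$. For $\alpha\in(0,1]$ it follows that
$$E_\alpha(\mu)\le C/\alpha,\qquad\sum_{i\ge k}g_i(\mu)^\alpha\le e^\lambda g_k(\mu)^\alpha E_\alpha(\mu).\tag{4}$$

If $t=(a,M)$ and $M(s)<c$, we write $t+s$ for the type obtained by increasing $M(s)$ by one. We say that $s$ *occurs in* $t$ if $M(s)>0$. By (1),
$$p_{j+1}(t+s)\le e^\lambda\mu_s\,p_{j+1}(t),\qquad\text{and}\qquad p_{j+1}(t+s)\ge\mu_s\,p_{j+1}(t)\ \text{ if }M(s)=0.\tag{5}$$

**Proof of Proposition 3.3.** We have $\log E_\alpha(\mu_s)\ge\log(1+\mu_s^\alpha)\ge p_j(s)^\alpha/C$. By (4), we also have $\log E_\alpha(\mu_s)\le E_\alpha(\mu_s)-1\le Cp_j(s)^\alpha/\alpha$. Sum over $s$ and use (3), together with $1\le Z_0\le q$ and $Z_j\ge1$. ∎

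For the next lemma, let $\alpha\in(0,1]$ be given. Let $R_j\ge1$ be the least number such that
$$\sum_{t\in X_j\ m\text{-rare}}(mp_j(t))^\alpha\le R_j\,W_j(m)\qquad\text{for all }m>0.$$
Clearly $R_0\le q$.

**Lemma B.1.** *Let $Q$ be the law $p_{j+1}^\alpha/Z_{j+1}(\alpha)$ on $X_{j+1}$. Let $f$ be the $Q$-probability of being $m$-frequent, and let $B=\sup_sE_\alpha(\mu_s)$. Then*
$$f(1-f)\,m^\alpha Z_{j+1}(\alpha)\le C\,B\,R_j\,W_{j+1}(m),\tag{6}$$
$$R_{j+1}\le C\,Z_{j+1}(\alpha)^2R_j,\tag{7}$$
*with $C$ independent of $j$, $m$ and $\alpha$.*

*Proof.* Write $p=p_{j+1}$, $Z=Z_{j+1}(\alpha)$ and $W=W_{j+1}(m)$. The *status* of a type in $X_{j+1}$ is whether it is $m$-frequent or $m$-rare.

Under $Q$, the color $a$ and the multiplicities $M(s)$ are independent, with $Q(M(s)=k)=g_k(\mu_s)^\alpha/E_\alpha(\mu_s)$. Draw two independent samples, and turn the first into the second one coordinate at a time, in a fixed order. Only finitely many coordinates change, and every intermediate type has law $Q$. With probability $f(1-f)$ the first sample is frequent and the second is rare. Therefore
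$$f(1-f)\le\sum_{\text{coordinates}}\Pr(\text{resampling this coordinate changes the status}).$$

If resampling the color changes the status, then one of the two types satisfies $1\le mp(t)<1/\min_a\nu_a$. This has probability at most $CW/(m^\alpha Z)$.

Call $(t,s)$ a *crossing* if $t$ and $t+s$ have different status. Condition on all coordinates except $M(s)$. If resampling $M(s)$ changes the status, then there is a $k$ such that the values $k$ and $k+1$ give different status and one of the two sampled values is at least $k+1$. By (4), the latter event has probability at most $2e^\lambda B\,Q(M(s)=k+1)$. Summing, we obtain
$$f(1-f)\,m^\alpha Z\le CW+CB\sum_{\text{crossings }(t,s)}(mp(t+s))^\alpha .$$
We split the crossings into three kinds.

(i) *$t+s$ is frequent and $t$ is rare.* Each term is at most $C$ by (5). A frequent type $t'$ can be written as $t+s$ in at most $|t'|$ ways. The total is at most $CW$.

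(ii) *$t$ is frequent, $t+s$ is rare, and $s$ occurs in $t$.* Each term is less than $1$, and there are at most $W$ terms.

(iii) *$t$ is frequent, $t+s$ is rare, and $s$ does not occur in $t$.* Put $m_t=\lambda mp(t)$. By (5), every $s$ not occurring in $t$ satisfies
$$m_tp_j(s)\le mp(t+s)\le e^\lambda m_tp_j(s).\tag{8}$$
So $s$ is $m_t$-rare, and the total is at most
$$e^\lambda R_j\sum_{t\text{ frequent}}W_j(m_t)=e^\lambda R_j\sum_{t\text{ frequent}}\Big(1+\sum_{s\ m_t\text{-frequent}}|s|\Big).$$
Inside the bracket, the $1$ and the types $s$ that occur in $t$ contribute at most $|t|$. For every other $m_t$-frequent $s$, the type $t+s$ is frequent by (8), and we charge $|s|$ to it. A frequent type $t'$ is charged at most $|t'|$ in all. So the total is at most $2e^\lambda R_jW$. This proves (6).

For (7) we must bound $(1-f)m^\alpha Z$. Let $m_0=e^\lambda/\nu_1$. If $m<m_0$, this quantity is at most $m_0Z$. Otherwise the type $(1,\emptyset)$ is frequent, so $f\ge1/(m_0Z)$. Now apply (6), noting that $B\le e^\lambda Z$ by (3). ∎

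**Proof of Proposition 3.4.** Let $f(\alpha)$ be as in Lemma B.1 with $j+1=d$. It is continuous in $\alpha$. Put $\alpha_0=1/\log m$.

Suppose that $f(1)\le1/2$. Since $Z_j(1)=1$, inequality (7) gives $R_d\le C^d$ at $\alpha=1$. Hence $\Phi_d(m)\le m\le2(1-f(1))m\le2C^dW_d(m)$.

Suppose that $f(\alpha_0)\ge1/2$. Then $Z_d(\alpha_0)\le2F_d(m)$, and so $\Phi_d(m)\le2eF_d(m)$.

In the remaining case, $f(\alpha)=1/2$ for some $\alpha\in(\alpha_0,1)$. At this $\alpha$ we have $Z_d\le2F_d(m)\le2m$. Proposition 3.3 gives $Z_{d-1}\le C\log m$, and also $Z_j\le CZ_{j+1}^{1/2}$ for every $j$. Hence $Z_{d-1-i}\le C^2Z_{d-1}^{1/2^i}$, and
$$\prod_{j=1}^{d-1}Z_j\le C^d(\log m)^2 .$$
By (7), $R_{d-1}\le C^d(\log m)^4$. Finally, apply (6) with $j=d-1$, using $B\le C/\alpha\le C\log m$ from (4). ∎

**Proof of Proposition 3.5.** Let $\tau$ be a colored rooted tree of depth at most $d$. A node $v$ *spans* $\tau$ if the graph contains a copy of $\tau$ rooted at $v$ with the following property: the in-neighbors of each node at depth less than $d$ are exactly its children, together with its parent in the undirected model.

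*Colors.* Two nodes that span trees have the same value of $\mathsf{cr}^d$ if and only if the trees have the same type. In the directed model this is immediate.

In the undirected model $c=\infty$, so types are isomorphism classes. The claim is then the known fact that $\mathsf{cr}^d(v)$ and the depth-$d$ tree of non-backtracking walks from $v$ determine each other [2, 14]. We recall the nontrivial direction, in which colors cause no difficulty. For adjacent $w,v$, let $U_j(w,v)$ be the depth-$j$ tree of such walks from $w$ whose first step avoids $v$. The branches of $U_{j+1}(w,v)$ are the trees $U_j(x,w)$ over all neighbors $x$ of $w$, with one copy of $U_j(v,w)$ removed. By induction, $U_j(w,v)$ is determined by $\mathsf{cr}^j(w)$ and $\mathsf{cr}^j(v)$. Thus $\mathsf{cr}^d(v)$ determines all branches at $v$.

*Exploration.* Suppose $\tau$ has $k\le K$ nodes, of which $i$ are at depth less than $d$. Let $\nu(\tau)$ be the product of the probabilities of its colors. Iterating (1) with $c=\infty$ shows that $\mathcal T$, cut at depth $d$, is isomorphic to $\tau$ with probability
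$$P(\tau)=\nu(\tau)\,\lambda^{k-1}e^{-\lambda i}/|\mathrm{Aut}\,\tau| .$$

We expose the graph in *trials*. A trial starts at an untouched node and runs breadth-first search along incoming edges to depth $d$, exposing one potential edge at a time. Each node reached becomes *touched* and has its color exposed. The trial stops early if it reaches more than $K$ nodes. At all times, colors of untouched nodes and potential edges between them are unexposed, and every exposed potential edge with an untouched endpoint is absent.

Suppose that $r$ nodes have been touched. Count the copies of $\tau$ on untouched nodes that are rooted at the next starting node. Distinct copies give disjoint events. So this node spans $\tau$ with conditional probability at least
$$\frac{(n-r-k)^{k-1}}{|\mathrm{Aut}\,\tau|}\,\nu(\tau)\Big(\frac\lambda n\Big)^{k-1}\Big(1-\frac\lambda n\Big)^{in}\ \ge\ \Big(1-\frac{CK(r+K)}n\Big)P(\tau).\tag{9}$$
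The trial reveals whether this happens.

*Lower bound.* Run $u=\lfloor n/(C'K^2)\rfloor$ trials, with $C'$ so large that the factor in (9) stays above $1/2$. Put $m=u/(8\log n)$, and let $t$ be $m$-frequent. Each trial finds a tree of type $t$ with conditional probability at least $(p_d(t)-n^{-2})/2\ge1/(4m)$. All trials miss $t$ with probability at most $n^{-2}$. There are at most $n$ such types, so $N_d\ge F_d(m)$ with probability at least $1-1/n$.

*Upper bound.* By (9) with $r=0$, for every node $v$ and every $m'>0$,
$$\Pr(v\text{ spans no tree of }m'\text{-frequent type})\le\sum_{t\ m'\text{-rare}}p_d(t)+\frac{CK^2}n.\tag{10}$$
The other nodes lie in at most $F_d(m')$ classes. Taking $m'=n$ and using (2) gives $\mathbb E N_d\le\Phi_d(n)+CK^2$. Markov's inequality finishes the proof. ∎

**Lemma B.2.** *With probability at least $1-n^{-2}$, the tree $\mathcal T$ has at most $(1+2\lambda)^d(1+2\log n)$ nodes within depth $d$. If $\lambda<1$, this bound can be replaced by $C\log n$, for all $d$.*

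*Proof.* Let $Y_j$ be the number of nodes within depth $j$, and let $x_j=\log\mathbb Ee^{\beta Y_j}$. Then $x_0=\beta$ and $x_{j+1}=\beta+\lambda(e^{x_j}-1)$.

Take $\beta=(1+2\lambda)^{-d}$. Since $e^x-1\le2x$ on $[0,1]$, induction gives $x_j\le\beta(1+2\lambda)^j\le1$ for $j\le d$. If $\lambda<1$, choose instead $\delta>0$ with $\beta:=\delta-\lambda(e^\delta-1)>0$. Then $x_j\le\delta$ for all $j$. In both cases, apply Markov's inequality to $e^{\beta Y_d}$. ∎

**Proof of Theorem 3.6.** By Lemma B.2, one $K=(\log n)^{O(1)}$ serves for all $d\le A\log\log n$. By a union bound, whp the conclusion of Proposition 3.5 holds for all these $d$. The upper bound follows, since $\Phi_d(n)\ge1$.

A tree of type $t$ has at least $|t|$ nodes. An $m$-frequent type has probability greater than $n^{-2}$, so its size is at most $K$. Hence $W_d(m)\le1+KN_d$, and Proposition 3.4 gives
$$\Phi_d(n)\le\frac nm\,\Phi_d(m)\le\frac nm\,C^d(\log n)^5(1+KN_d)\le(\log n)^{O(1)}N_d.\qquad∎$$

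## C Proofs for Section 4 (Evaluation)

Since $Z_d\ge1$ is nonincreasing in $\alpha$, we have the implication
$$Z_d(\alpha)\ge n\ \Longrightarrow\ \Phi_d(n)\ge n^\alpha.\tag{11}$$

**Lemma C.1.** *(i) For each $\alpha_0>0$ there is a $b\ge1$ such that $j-\operatorname{slog}(bZ_j(\alpha))$ is nondecreasing in $j$, for all $\alpha\in[\alpha_0,1]$.*

*(ii) There is a $b_0\geq 1$, independent of $\alpha$, such that $j-\operatorname{slog}(Z_j(\alpha)/b_0)$ is nonincreasing from the first $j$ with $Z_j(\alpha)\ge b_0$ onwards.*

*Proof.* Let $C$ be the constant of Proposition 3.3. If $b\ge C/\alpha_0+\log b$, then $bZ_{j+1}\le\exp(bZ_j)$. If $b_0\ge2C(1+\lambda+\log b_0)$ and $Z_j\ge b_0$, then $Z_{j+1}/b_0\ge\exp(Z_j/b_0)$. Apply $\operatorname{slog}$ to both inequalities. ∎

**Lemma C.2.** *Uniformly in $j$ and in $\alpha=1-\varepsilon\in[3/4,1]$,*
$$\Lambda_{j+1}(\alpha)=\lambda^\alpha\big(e^{\Lambda_j(\alpha)}-1\big)+O(\varepsilon).$$

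*Proof.* Let $\eta(y)=y^\alpha-y$. On $(0,\max(1,\lambda)]$ we have $|\eta(y)|\le C\varepsilon y^{2/3}$ and $|\eta'(y)|\le C\varepsilon y^{-1/3}$. For $0<\mu\le\lambda$, consider the probabilities $P_k=e^{-\mu}g_k(\mu)$.

- Since $P_0\ge e^{-\lambda}$, $1-P_0\le\mu$ and $\eta(1)=0$, we have $\eta(P_0)=O(\varepsilon\mu)$.
- Since $e^{-\mu}\mu\le P_1\le\mu$, we have $\eta(P_1)=\eta(\mu)+O(\varepsilon\mu^{5/3})$.
- Since $P_k\le\mu^k/k!$, we have $\sum_{k\ge2}\eta(P_k)=O(\varepsilon\mu^{4/3})$.

Thus $\sum_kP_k^\alpha-1=\eta(\mu)+O(\varepsilon\mu)$. This quantity is nonnegative and its square is $O(\varepsilon\mu)$. Hence $\log\sum_kP_k^\alpha=\eta(\mu)+O(\varepsilon\mu)$.

Now sum over $\mu=\mu_s$. Using (3), $\sum_s\mu_s=\lambda$ and $\Lambda_0=O(\varepsilon)$, we get $\Lambda_{j+1}=\lambda^\alpha Z_j-\lambda+O(\varepsilon)$. Finally, $\lambda=\lambda^\alpha+O(\varepsilon)$. ∎

We define *finite* types inductively: $(a,M)$ is finite if all members of $M$ are. Its *height* is $0$ if $M$ is empty, and otherwise one more than the largest height in $M$. A finite type $t$ of height $h$ lies in $X_j$ for every $j>h$. By (1), $p(t):=p_j(t)$ is the same for all these $j$. It is the probability that $\mathcal T$ is finite and has type $t$.

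**Lemma C.3.** *If $\lambda>1$, the Shannon entropies $H_j$ of the distributions $p_j$ are unbounded.*

*Proof.* Consider the paths $\sigma_0=(1,\emptyset)$ and $\sigma_{k+1}=(1,\{\!\{\sigma_k\}\!\})$. Let $\gamma=\nu_1\lambda e^{-\lambda}<1$. By (1), $p(\sigma_{k+1})=\gamma\,p(\sigma_k)e^{O(p(\sigma_k))}$. Since $\sum_kp(\sigma_k)\le1$, it follows that $p(\sigma_k)=\Theta(\gamma^k)$.

The types $(1,\{\!\{\sigma_i,\sigma_{k-i}\}\!\})$ with $0\le i<k/2$ therefore also have probability $\Theta(\gamma^k)$. So for each $z\ge2$ there is a set $S_z$ of $\Omega(\log z)$ finite types, each of probability $\Theta(1/z)$.

Let $\xi_i$ be the size of generation $i$ of $\mathcal T$. The depth-$(i+1+j)$ type of the root determines the set of depth-$j$ types present in generation $i+1$, because capping preserves supports. Condition on $\xi_i=z$, and let $j$ exceed all heights in $S_z$. Then the types $s\in S_z$ are present independently, with probabilities $1-e^{-\lambda zp(s)}$ bounded away from $0$ and $1$. So that set has conditional entropy $\Omega(\log z)$.

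Conditioning does not increase entropy. Letting $j\to\infty$, we get $\sup_jH_j\ge\mathbb E\log\max(1,\xi_i)/C$ for every $i$. This is unbounded, since $\xi_i\to\infty$ with positive probability. ∎

**Lemma C.4.** *If $\lambda>1$, then uniformly in $d\ge0$ and $\varepsilon\in(0,1/4]$,*
$$\operatorname{slog}Z_d(1-\varepsilon)=\max\big(0,\ d-\log_\lambda(1/\varepsilon)\big)+O(1).$$

*Proof.* Let $\alpha=1-\varepsilon$, and let $C_0\varepsilon$ bound the error in Lemma C.2.

*Upper bound.* Put $y_j=\Lambda_j+C_0\varepsilon/(\lambda-1)$. While $\Lambda_j\le1$, we have $y_{j+1}\le\lambda y_j(1+y_j)$, and hence $1/y_{j+1}\ge(1/y_j-1)/\lambda$. Equivalently, $v_j=1/y_j+1/(\lambda-1)$ satisfies $v_{j+1}\ge v_j/\lambda$.

Now $v_0\ge1/(C\varepsilon)$, whereas $v_j\le C$ as soon as $\Lambda_j>1$. So $Z_j\le\max(e,q)$ for all $j\le\max(0,\log_\lambda(1/\varepsilon)-C)$. From there on, apply Lemma C.1(i) with $\alpha_0=3/4$.

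*Lower bound.* Put $C_1=C_0/(\lambda^{3/4}-1)$. Lemma C.2 gives
$$\Lambda_{j+1}-C_1\varepsilon\ge\lambda^\alpha(\Lambda_j-C_1\varepsilon).$$
By Lemma C.3 we can fix $j_0$ with $H_{j_0}\ge C_1+1$. Jensen's inequality gives $\Lambda_{j_0}\ge\varepsilon H_{j_0}$, so $\Lambda_{j_0+i}\ge\varepsilon\lambda^{\alpha i}$.

For $r\ge0$ and $i\ge\log_\lambda(1/\varepsilon)+r$, this is at least $\varepsilon^\varepsilon\lambda^{3r/4}\ge\lambda^{3r/4}/2$. Hence $Z_j\ge b_0$ for all $j\ge\log_\lambda(1/\varepsilon)+C$. From there on, apply Lemma C.1(ii). For smaller $d$, use $\operatorname{slog}Z_d\ge0$. ∎

**Proof of Theorem 4.1.** By Lemma C.1(ii), $Z_j(\alpha)$ is unbounded if and only if $Z_j(\alpha)>b_0$ for some $j$. The set of such $\alpha$ is therefore open and downward closed, and it does not contain $1$. It is nonempty, because $Z_j(0^+)=|X_j|$ is infinite or unbounded in $j$. So it is an interval $(0,\alpha_*)$, and $Z_j(\alpha_*)\le b_0$ for all $j$.

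*Part 1.* For $\lambda>1$, use Lemma C.4.

For $\lambda<1$, choose $\delta>0$ with $\lambda^{3/4}(e^\delta-1)<\delta$. For small $\varepsilon$, Lemma C.2 and induction give $\Lambda_j(1-\varepsilon)\le\delta$ for all $j$. So $\alpha_*<1$.

For $\lambda=1$ and $\alpha<1$, let $y_h>0$ be the sum of $p(t)^\alpha$ over the finite types of height $h$. If $t$ has height at most $h$ and $s$ has height $h$, then $s$ does not occur in $t$. The type $t+s$ has height $h+1$ and determines both $t$ and $s$. By (5),
$$y_{h+1}\ge(y_0+\dots+y_h)\,y_h.$$
The tree $\mathcal T$ is almost surely finite, so $\sum_hy_h>1$. Hence $Z_{h+1}(\alpha)\ge y_h\to\infty$.

*Part 2.* For $\alpha<\alpha_*$, the two monotone sequences of Lemma C.1 differ by $o(1)$, and $j-\operatorname{slog}Z_j(\alpha)$ lies between them. So $\psi(\alpha)$ exists, and
$$j-\operatorname{slog}(bZ_j(\alpha))\le\psi(\alpha)\le j-\operatorname{slog}(Z_j(\alpha)/b_0).\tag{12}$$
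The left inequality holds for all $j$, and the right one whenever $Z_j(\alpha)\ge b_0$. On compact subintervals $Z_j\to\infty$ uniformly, so the gap in (12) closes uniformly. Hence $\psi$ is continuous.

Let $\alpha<\beta<\alpha_*$. Convexity and $\Lambda_j(1)=0$ give $\Lambda_j(\alpha)\ge\frac{1-\beta+(\beta-\alpha)}{1-\beta}\Lambda_j(\beta)$. So $Z_j(\alpha)/b_0>bZ_j(\beta)$ for large $j$, and (12) gives $\psi(\alpha)<\psi(\beta)$.

As $\alpha\uparrow\alpha_*$, the left side of (12) shows that $\liminf\psi(\alpha)\ge j-\operatorname{slog}(bb_0)$ for every $j$. If $c=\infty$, then $Z_1(0^+)=\infty$, and the right side with $j=1$ gives $\psi(0^+)=-\infty$.

*Part 3.* Fix $\alpha\in(0,\alpha_*)$ and $\delta>0$. We claim that for large $n$ and all $d$:

- (a) if $d-\operatorname{slog}n\le\psi(\alpha)-\delta$, then $\Phi_d(n)\le n^{\alpha+\delta}$;
- (b) if $d-\operatorname{slog}n\ge\psi(\alpha)+\delta$, then $\Phi_d(n)\ge n^\alpha$.

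By monotonicity it suffices to treat the largest $d$ in (a) and the smallest in (b). These tend to infinity, so $\operatorname{slog}Z_d(\alpha)=d-\psi(\alpha)+o(1)$. In (a) this is at most $\operatorname{slog}(n^\delta)$, so $Z_d(\alpha)\le n^\delta$. In (b) it is at least $\operatorname{slog}n$, and (11) applies.

We also have $1\le\Phi_d(n)\le b_0n^{\alpha_*}$. It follows that $\log\Phi_d(n)/\log n\to\theta(x)$ along every sequence with $n\to\infty$ and $d-\operatorname{slog}n\to x\in[-\infty,\infty]$. Here $\theta(-\infty)=0$ and $\theta(\infty)=\alpha_*$. Since $\theta$ is continuous on the compact set $[-\infty,\infty]$, we get $\Phi_d(n)=n^{\theta(d-\operatorname{slog}n)+o(1)}$ uniformly in $d$.

Theorem 3.6 transfers this to $N_d$ for $d\le\log\log n$. For larger $d$ we have $\theta(d-\operatorname{slog}n)=\alpha_*-o(1)$, and $N_d\ge n^{\alpha_*-o(1)}$ by monotonicity. The matching upper bound is trivial if $\lambda\ge1$. If $\lambda<1$, apply Proposition 3.5 at depth $n$, with $K=C\log n$ from Lemma B.2. It gives $N_d\le N_n\le n^{\alpha_*+o(1)}$ whp. ∎

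**Proof of Theorem 4.2.** Let $k=d-\log^* n\ge0$, and let $r$ be a sufficiently large constant.

For $\varepsilon=\lambda^{-k-r}$ and large $n$, Lemma C.4 gives $\operatorname{slog}Z_d(1-\varepsilon)\le\operatorname{slog}n-1$. Thus $Z_d(1-\varepsilon)\le\log n$, and $\Phi_d(n)\le n^{1-\varepsilon}\log n$.

Let $\varepsilon'=\lambda^{r-k}$. If $\varepsilon'\le1/4$, the lemma gives $Z_d(1-\varepsilon')\ge n$, so $\Phi_d(n)\ge n^{1-\varepsilon'}$ by (11). Otherwise $\Phi_d(n)\ge1\ge n^{1-4\varepsilon'}$. This proves the displayed bounds with $\Phi_d(n)$ in place of $N_d$.

Theorem 3.6 applies up to $d_1=\lceil\log^* n+\log_\lambda\log n\rceil$, and we have just shown that $\Phi_{d_1}(n)\ge n/C$. For $d\ge d_1$, monotonicity places both $\Phi_d(n)$ and $N_d$ between $n/(\log n)^C$ and $n$. So Theorem 3.6 extends to all $d$, and the bounds transfer to $N_d$. ∎

**Proof of Corollary 4.3.** Let $C$ serve in Theorem 4.2 for both sequences, and choose $k$ with $\lambda^k\ge C^2$. The upper bound for $N'_{d+k}$ and the lower bound for $N_d$ give $\log(n/N'_{d+k})\le\log(n/N_d)+2C\log\log n$. ∎

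**Proof of Proposition 4.4.** Choose $m=n^{o(1)}$ with $\lambda^d=o(\log m)$, and let $\varepsilon=\lambda^{-d}/4$. By Lemma C.4, $Z_d(1-\varepsilon)\le C$. So the $m$-rare types have total probability at most $m^{-\varepsilon}Z_d(1-\varepsilon)=o(1)$. By (10), Lemma B.2 and Markov's inequality, whp all but $o(n)$ nodes span a tree of $m$-frequent type. There are at most $m$ such types. ∎

**Lemma C.5.** *Let $c=\infty$ and $w=w(\alpha)=1/(\alpha\log(1/\alpha))$. For fixed $d\ge2$, as $\alpha\to0$,*
$$\log^{(d-2)}\Lambda_d(\alpha)\sim\kappa\,w^q .$$

*Proof.* *Depth 1.* Fix $\mu>0$. Writing $k=\lfloor xw\rfloor$, we have
$$E_\alpha(\mu)/w=\int_0^\infty\exp\big(-\alpha\log(k!/\mu^k)\big)\,dx.$$
Since $\log(k!/\mu^k)\sim k\log k$ and $\alpha w\log w\to1$, the integrand tends to $e^{-x}$. For small $\alpha$ it is at most $e^\mu$ everywhere, and at most $e^{-x/5}$ for $x\ge2$. So $E_\alpha(\mu)\sim w$, and (3) gives $Z_1(\alpha)\sim qw^q$.

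*Depth 2.* Define
$$S(\alpha)=-\sum_{s\in X_1}\log(1-p_1(s)^\alpha)=\sum_{i\ge1}\frac{Z_1(i\alpha)}i .$$
For fixed $i$, we have $Z_1(i\alpha)/w^q\to q\,i^{-q}$. For $i\le1/(2\alpha)$, we have $Z_1(i\alpha)\le Cw(i\alpha)^q$ and $w(i\alpha)/w\le(1+\log_2i)/i$, so dominated convergence applies to these terms.

Let $\hat p=\max_sp_1(s)<1$. For $i>1/(2\alpha)$ we have $Z_1(i\alpha)\le C\hat p^{\,i\alpha}$. These terms therefore contribute at most $2\alpha C/(1-\hat p^{\,\alpha})=O(1)$. Hence $S(\alpha)\sim\kappa w^q$.

Now let $y=p_1(s)^\alpha$, so that $E_\alpha(\mu_s)=\sum_k(\lambda^k/k!)^\alpha y^k$. Fix an integer $r\ge2$, and put $a=\min_{0\le k<r}(\lambda^k/k!)^\alpha\le1$. Bernoulli's inequality gives
$$\Big(\frac{1-y^r}{1-y}\Big)^a\le1+a\sum_{k=1}^{r-1}y^k\le E_\alpha(\mu_s)\le1+e^{\lambda\alpha}\frac y{1-y}\le(1-y)^{-e^{\lambda\alpha}}.$$
By (3),
$$a\big(S(\alpha)-S(r\alpha)\big)-O(1)\le\Lambda_2(\alpha)\le e^{\lambda\alpha}S(\alpha)+O(1).$$
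As $\alpha\to0$, we have $a\to1$ and $S(r\alpha)/S(\alpha)\to r^{-q}$. Letting $r\to\infty$ afterwards gives $\Lambda_2\sim\kappa w^q$.

*Greater depths.* For $j\ge2$, Proposition 3.3 gives $\log\Lambda_{j+1}=\Lambda_j+O(\log(1/\alpha))$. This is asymptotic to $\Lambda_j$, because $\Lambda_j\ge\Lambda_2\sim\kappa w^q$. Induction completes the proof. ∎

**Proof of Theorem 4.5.** Put $L=\log n$. The claimed expressions grow faster than $\log L$. By Theorem 3.6, it suffices to prove them for $\log\Phi_d(n)$.

For $d=2$, let $\beta=(L(\log L)^q)^{-1/(q+1)}$, so that $\beta L=(L/\log L)^{q/(q+1)}$. By Lemma C.5, for each fixed $x>0$,
$$\frac{x\beta L+\Lambda_2(x\beta)}{\beta L}\ \longrightarrow\ x+\kappa(q+1)^qx^{-q}.$$
The functions on the left are convex in $x$, and their limit tends to infinity at both ends of $(0,\infty)$. So their infima converge to the minimum of the limit, which is $(1+1/q)(q\kappa(q+1)^q)^{1/(q+1)}$.

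For $d\ge3$, let
$$\beta=\frac{q\,\kappa^{1/q}}{(\log^{(d-1)}n)^{1/q}\,\log^{(d)}n}.$$
By Lemma C.5, $\log^{(d-2)}\Lambda_d(x\beta)\sim x^{-q}\log^{(d-2)}L$ for each fixed $x>0$.

If $x<1$, then eventually $\Lambda_d(x\beta)\ge L$, so $\log\Phi_d(n)\ge x\beta L$ by (11). If $x>1$, then for some $\delta>0$ we eventually have $\Lambda_d(x\beta)\le L^{1-\delta}=o(\beta L)$, so $\log\Phi_d(n)\le(x+o(1))\beta L$. Hence $\log\Phi_d(n)\sim\beta L$. ∎
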